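# A Positional Selection Theory of Length Generalization in Multi-Layer Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Which position-driven tasks can a transformer learn at all lengths, if we are free to design its positional encoding (PE)? Realizability does not decide this: with a suitable PE and exactly tuned weights, one head realizes every such task. We answer the question for hard-attention transformers of every depth $D$, with any number of heads and with content-dependent attention. The answer is a number $\Lambda_D(t)$, the *load*, which depends only on $D$ and the target map $t$.

Our main result is a **selection dichotomy**. If the load is infinite, the weights that work at all lengths form a null set, whatever the PE. If it is finite, and each token is requested in boundedly many runs of rows, then for a suitable PE *every* fit at one finite length generalizes to all lengths, and the fits contain an open set. Two consequences follow. The first is a **strict depth hierarchy**: the growing-offset task $t(i)=\lfloor i^\gamma\rfloor$ is learnable at depth $D$ exactly when $\gamma<1-1/D$. The second is a **sharp law for copying**: with generic weights, the best fraction of correct rows at length $L$ is $\Theta(L^{-1/D})$. On binary copy, reverse and addition, the advantage over guessing tends to zero at every depth.

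## 1 Introduction

A model length-generalizes when weights fitted on short sequences remain correct on long ones. Han, Chai and Wang (2026) study this for *position-driven* tasks, in which row $i$ must retrieve the token at a prescribed position $t(i)$. For one positional head they derive a taxonomy: relative encodings transfer fixed offsets, absolute encodings transfer fixed positions, and growing offsets defeat both.

They also isolate the obstacle to going further. A generalizing weight matrix may exist and still not be the one that training selects. They leave open an impossibility criterion for arbitrary encodings, a positive criterion for when the fit generalizes, and the effect of more heads, more layers and token content. **We give one criterion that addresses all three, with the encoding left free to be designed.**

**An example.** Take $t(i)=\lfloor i^{1/3}\rfloor$. Token $s$ is first requested at row $s^3$, so more and more tokens are waiting to be read. One head can put their keys on a circle and aim each query at the right key, but an arbitrarily small generic error in its matrix eventually spoils the aim.

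Two layers need not aim. Give token $s$ an arc of length proportional to $s^{-2}$, and let the first-layer query rotate. For any well-conditioned matrix, the query lands in that arc once in every $O(s^2)$ rows. This is also the spacing between first requests, so a second layer can catch each token shortly before it is needed. The load measures whether such a relay fits in the available space. We prove that no other use of hard attention does better.

**Contributions.**

1. **A criterion.** We define the load and show that every network must pay it, whatever its features and dimensions (§4).
2. **A characterization at every depth.** Finite load is equivalent to a solution set of positive measure, and to guaranteed generalization from a finite length (Theorem 1).
3. **A revised taxonomy.** Some growing offsets are learnable, and every added layer admits new ones (Theorem 2). Copy, reverse and addition fail at every depth, even with content-based attention (Theorems 3 and 4). The negative results apply to gradient descent from random initialization (Proposition 1).

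**Organization.** §2 reviews earlier work, §3 fixes the model, and §4 introduces the load. §5 gives the results and §6 their limits. The longer proofs are in Appendix A.

## 2 Related Work

**Theory of length generalization.** Huang et al. (2025) characterize generalization for an idealized regularized learner. They exclude copying when precision is fixed and positional information is periodic and local. Pasten et al. (2025) prove obstructions for softmax attention with compact encodings. Guo et al. (2026) construct copying models whose size grows with the intended length. Singh et al. (2026) study which solution one head selects on a fixed offset. Yang et al. (2025) prove a depth hierarchy for expressivity at fixed precision. In our setting precision is unlimited and every task is expressible at depth one, so the hierarchy comes entirely from selection.

**Size of the solution set.** The closest work is Zhu and Chiang (2026), who build on Köver et al. (2026). They measure the volume of exact solutions for four tasks in particular one-layer softmax models, and name depth as a next step. Earlier, Liu et al. (2023, Proposition 4) found that a flip-flop head with a linear PE generalizes only if its weights satisfy an exact equation. The idea of judging learnability by the size of the solution set belongs to this line of work.

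**Tools.** The general hard-attention model is due to Hahn (2020) and Hao et al. (2022). Our transcripts and their simulation by circuits follow the latter. Exact addressing with trigonometric features appears in Barceló et al. (2024). Our construction borrows the ideas of periodic broadcast (Acharya et al., 1995) and golden-ratio scheduling (Itai and Rosberg, 1984). Its levels resemble those of oblivious RAM (Goldreich and Ostrovsky, 1996).

**Positioning.** The table compares the closest frameworks.

| | Encodings | Depth | Conclusion |
|---|---|---|---|
| Han et al. | specified families | 1 | realizability taxonomy |
| Huang et al. | periodic and local | any | criterion for an idealized learner |
| Zhu and Chiang | specified families | 1 | solution volumes for four tasks |
| This paper | all of the form (1) | each $D$ | criterion on the task, sharp rates |

## 3 Setup

**Tasks.** Positions are $0,1,2,\dots$. A *task* is a map $t$ on a set $Q$ of query rows, with $0\le t(i)<i$. On input $x$, row $i\in Q$ must output $x_{t(i)}$. We call $t(i)$ its *source* and $i-t(i)$ its *offset*. We write $t|_L$ for the restriction to rows below $L$.

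A task has *bounded visits* if, for some $R$, every set $t^{-1}(s)$ is a union of at most $R$ intervals. This includes all injective tasks, all monotone tasks on an interval, and every position-driven task in Han et al. Their copy task at length $L=2n$ is $t(i)=i-n$ on $[n,2n)$. For a task that changes with $L$, we let the encoding change with $L$ too.

**Architectures.** An architecture has $D$ layers with at most $H$ heads each. The initial state of position $i$ is an arbitrary function of $(i,x_i)$.

Each head has its own trainable real matrix $W$, of any finite shape. Arbitrary fixed maps turn the current state of position $i$ into a unit vector $\psi_i$, an orthogonal matrix $O_i$, a key $\chi_i$ and a scalar $b_i$. Row $i$ *selects* the position $j\le i$ that maximizes

$$a_{ij}=\langle O_iW\psi_i,\chi_j\rangle+b_j, \tag{1}$$

with ties going to the latest position. Its next state is an arbitrary function of its own state and the selected states. Its output is an arbitrary function of its last state.

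When $b\equiv0$, the condition $\|\psi_i\|=1$ costs nothing: positive rescaling preserves the selection, and a zero query selects its own row and gains no information. So (1) includes the logit $\varphi(i)^\top W\varphi(j)$ for every feature map $\varphi$. Taking $W$ to be the query projection, it also includes standard hardmax transformers with any absolute PE, with RoPE, or with ALiBi and normalized query inputs.

**Solving a task.** Except in Theorem 4, the vocabulary is $\mathbb N$, and a row is *correct* if its output is right on every input. Let $\mathbf W$ collect all the trainable matrices. Let $G_L$ be the set of $\mathbf W$ for which all query rows below $L$ are correct, and put $G_\infty=\bigcap_LG_L$. Following Han et al., we write $\alpha_L$ for the fraction of query rows below $L$ that are correct.

Under $\mathbb P$ and $\mathbb E$, the entries of $\mathbf W$ are independent standard Gaussians. This law has the same null sets as Lebesgue measure.

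Every task is realizable by one head: take $\chi_j=(\cos j,\sin j)$, $\psi_i=\chi_{t(i)}$, $O_i=W=I$ and $b=0$. The question is whether $G_\infty$ can be large enough to be found.

**Transcripts.** Put $\theta_0(i)=(i,x_i)$. Let $\theta_\ell(i)$ be $\theta_{\ell-1}(i)$ followed by the transcripts $\theta_{\ell-1}(j)$ of the positions that $i$ selects in layer $\ell$. This list has at most $(H+1)^\ell$ entries and determines the state of $i$. Transcripts can also serve as the states. We say that $i$ *holds* $s$ after layer $\ell$ if position $s$ occurs in $\theta_\ell(i)$.

## 4 Attention Shares and the Load $\Lambda_D$

A *staircase* is a set $S$ of at most $D$ positive integers that contains $1$. Its *rent* at lag $u\ge1$ is

$$r_S(u)=1/\max\{T\in S:T\le u\}.$$

Thus $r_S$ is a nonincreasing function with at most $D$ steps that lies above $1/u$. A *schedule* assigns a staircase $S_i$ to every query row. The **load** of the task is the infimum of the loads of its schedules:

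$$\Lambda_D(t)=\inf_{(S_i)}\ \sup_{\tau\ge0}\ \sum_{s\le\tau}\ \max_{i>\tau,\ t(i)=s}r_{S_i}(i-\tau), \tag{2}$$

where an empty maximum is $0$. For $D=1$ this is the largest number of tokens that have been read and are still to be requested. With more layers, a token can wait at low rent and move to higher rent as its request approaches.

We use two elementary facts. First, $\Lambda_D(t)=\sup_L\Lambda_D(t|_L)$. Indeed, elements of $S_i$ above the offset of $i$ are irrelevant, so each row has finitely many choices. A pointwise subsequential limit of optimal schedules for $t|_L$ then gives the nontrivial inequality.

Second, let $1=U_1<\dots<U_k$ be the elements of $S$ that are at most $\delta$, and put $U_{k+1}=\delta+1$. Then

$$\sum_{u=1}^{\delta}r_S(u)=\sum_{m=1}^{k}\Big(\frac{U_{m+1}}{U_m}-1\Big)\ \ge\ D\big((\delta+1)^{1/D}-1\big). \tag{3}$$

The inequality is AM–GM, after padding with $D-k$ ratios equal to $1$.

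**Shares.** Fix an input, a head, and the matrices of all earlier layers. These determine the head's keys and biases. Let $g$ be a standard Gaussian vector. The *share* $\mu_\tau(j)$ is the probability that $j$ is the latest maximizer of $\langle g,\chi_{j'}\rangle+b_{j'}$ over $j'\le\tau$. Shares have three properties:

- They sum to $1$ at each time $\tau$.
- For $\tau\ge j$, the share $\mu_\tau(j)$ is nonincreasing in $\tau$, since later keys only add competitors.
- Row $\tau$ selects $j$ with conditional probability $\mu_\tau(j)$, since $O_\tau W\psi_\tau$ is standard Gaussian.

A token can therefore regain share only by being fetched to a new position and offered to a later layer. The next lemma makes this quantitative.

**Lemma 1 (Shares dominate a staircase).** *Fix $s<i$ and one or two random inputs independent of $\mathbf W$. Let $\{s\}=A_0\subseteq A_1\subseteq\dots\subseteq A_D\subseteq[s,i]$ be random sets such that:*

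- *$A_\ell$ is determined by the inputs and the matrices of layers $1,\dots,\ell$;*
- *each $j\in A_\ell\setminus A_{\ell-1}$ selects a member of $A_{\ell-1}$ in some head of layer $\ell$, on one of the inputs.*

*Let $p_\ell(\tau)$ be the sum of $\mathbb E\,\mu_\tau(A_{\ell-1})$ over the inputs and the heads of layer $\ell$. Put $p=\sum_\ell p_\ell$ and $\eta=\mathbb P(i\in A_D)$. Then some staircase $S$ satisfies*

$$p(\tau)\ge\frac{\eta}{D}\,r_S(i-\tau)\qquad(s\le\tau<i).$$

*Proof.* Put $\delta=i-s$, and let $F_\ell(u)$ be the probability that $A_\ell$ meets $(i-u,i]$. For $1\le T\le u\le\delta$,

$$F_\ell(T)\le F_{\ell-1}(u)+T\,p_\ell(i-u). \tag{4}$$

To see this, condition on the inputs and the earlier layers, and suppose that $A_{\ell-1}$ misses $(i-u,i]$. On a given input and head, a row $j\in(i-T,i]$ selects a member of $A_{\ell-1}$ with probability $\mu_j(A_{\ell-1})\le\mu_{i-u}(A_{\ell-1})$. A union bound gives (4).

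Set $T_D=1$, so that $F_D(T_D)=\eta$. For $\ell=D,\dots,2$, let $T_{\ell-1}$ be the least $u\ge T_\ell$ with $F_{\ell-1}(u)\ge(\ell-1)\eta/D$. It is at most $\delta+1$, because $F_{\ell-1}(\delta+1)=1$. Finally set $T_0=\delta+1$, and note that $F_0(u)=0$ for $u<T_0$.

If $T_\ell\le u<T_{\ell-1}$, then $F_\ell(T_\ell)-F_{\ell-1}(u)\ge\eta/D$. By (4), $p_\ell(i-u)\ge\eta/(DT_\ell)$. Take $S=\{T_1,\dots,T_D\}$. ∎

Suppose the lemma applies to several pairs $(s_k,i_k)$ inside an interval of $N$ positions. Extend each function $p^k$ by zero outside $[s_k,i_k)$, and suppose $\sum_kp^k(\tau)\le B$ for all $\tau$. Summing over $\tau$ and using (3) gives

$$\sum_k\eta_k\big((i_k-s_k+1)^{1/D}-1\big)\le NB. \tag{5}$$

## 5 Theory

**The common question.** All the results below ask whether the rent that a task demands fits in the bounded total share that a network has.

**Theorem 1 (Selection dichotomy).** *For every task and every architecture,*

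$$\mathbb P(G_L)\cdot\Lambda_D(t|_L)\le D(H+1)^D. \tag{6}$$

*If $t$ has bounded visits, or if $D=1$ and $t$ is arbitrary, the following are equivalent.*

1. *$\Lambda_D(t)<\infty$.*
2. *For some architecture of depth $D$, the set $G_\infty$ has positive measure.*
3. *For some architecture of depth $D$ and some finite $L_0$, we have $G_{L_0}=G_\infty$, and this set has nonempty interior.*

*Proof sketch (full proof in Appendices A.1–A.3).* A correct row must hold its source on almost all inputs. Each position holds boundedly many sources, so Lemma 1 gives (6). Conversely, a schedule tells us how to lay keys out on a circle. Rotating queries then relay each source upward, one step of its staircase per layer. ∎

We call $t$ *learnable at depth $D$* when these conditions hold. Condition 3 is independent of the selection rule: any procedure that fits length $L_0$ generalizes. So there is no intermediate case. Either some encoding makes every fit generalize, or almost no weights generalize under any encoding.

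The generality of the model is not needed for condition 2. A constant-width ReLU transformer suffices, with the task entering only through its PE (Appendix A.3).

**Theorem 2 (Depth hierarchy for growing offsets).** *Let $0<\gamma<1$ and $t_\gamma(i)=\lfloor i^\gamma\rfloor$ for $i\ge2$. Then $t_\gamma$ is learnable at depth $D$ if and only if $\gamma<1-1/D$.*

*Proof sketch (full proof in Appendix A.4).* Geometric staircases give finite load below the threshold. At or above it, each dyadic block of waiting sources costs a constant, and unboundedly many blocks wait at once. ∎

The offsets of $t_\gamma$ grow linearly, so growth of the offset is not in itself an obstruction. It becomes one when new sources are requested at a constant rate.

**Theorem 3 (Sharp rate for copying).** *If $t$ is injective and $\delta\ge1$, the expected number of correct rows below $L$ with offset at least $\delta$ is at most*

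$$\frac{L(H+1)^D}{(\delta+1)^{1/D}-1}.$$

*In particular, $\mathbb E\,\alpha_L=O_{D,H}(L^{-1/D})$ on copy, for every encoding.*

*Conversely, for each $D$ there are a fixed arrangement of heads, encodings for all even $L$, and one nonempty open set of weights on which $\alpha_L\ge\frac12L^{-1/D}$ on copy for every even $L$.*

The proof is in Appendix A.5. With a small vocabulary, one might hope to escape by matching content, as an induction head does. The next theorem shows that this gains at most logarithmic factors on copy.

Consider next-token prediction on the strings

$$z_1\cdots z_n\,\#\,z_1\cdots z_n,\qquad z_1\cdots z_n\,\#\,z_n\cdots z_1,\qquad z_1\cdots z_n+v_1\cdots v_n=w_1\cdots w_n.$$

Here $z$ and $v$ are independent uniform bit strings, and $w=z+v\bmod 2^n$, with least significant bits first. Let $\mathrm{acc}_n$ be the expected fraction of answer bits predicted correctly, given the correct prefix.

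**Theorem 4 (Content does not help).** *For each of these three tasks, every architecture and every $n\ge2$,*

$$\mathbb E\big(\mathrm{acc}_n-\tfrac12\big)_+\le C\,n^{-1/D}(\log n)^C,$$

*where $C$ depends only on $D$ and $H$. On uniform bits, the expected excess of the accuracy over $\frac12$ also tends to zero for $t_\gamma$ when $\gamma>1-1/D$.*

*Proof sketch (full proof in Appendix A.6).* Apply Lemma 1 to the positions whose transcripts change when one bit is flipped. A sensitivity bound for constant-depth circuits limits their total share. ∎

The table collects the resulting verdicts.

| Task | Least depth that works on a set of positive measure |
|---|---|
| fixed offset, fixed position | 1 |
| $\lfloor i^{1/3}\rfloor$ | 2 |
| $\lfloor\sqrt i\rfloor$ | 3 |
| $\lfloor i^\gamma\rfloor$, $0<\gamma<1$ | $\lfloor1/(1-\gamma)\rfloor+1$ |
| copy, reverse, addition | none |

The Gaussian law is only a reference measure. The negative conclusions pass to trained networks.

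**Proposition 1 (Trained weights).** *Let the maps of an architecture depend measurably on finitely many further parameters $\xi$. Suppose training returns a pair $(\xi,\mathbf W)$ whose law has a density. If $\Lambda_D(t)=\infty$, then almost surely the network fails at some length. On copy, $\alpha_L\to0$ in probability, and so does the excess accuracy in Theorem 4.*

*The hypothesis holds for any procedure followed by independent Gaussian noise of any positive variance. For all but finitely many step sizes, it also holds for any finite run of gradient descent on a real-analytic loss, from an initialization with a density.*

*Proof.* Our bounds are uniform in $\xi$, so they hold when $\xi$ is Gaussian too. Null sets and convergence in probability are preserved on passing to an absolutely continuous law. Adding Gaussian noise produces a density.

The Jacobian determinant of a gradient step with step size $\epsilon$ is analytic. It is nonzero at the origin unless $1/\epsilon$ is an eigenvalue of the Hessian there. For any other $\epsilon$, the step is a local diffeomorphism outside a null set, so preimages of null sets are null. (This argument is in the style of Lee et al., 2016.) ∎

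This covers fitting a softmax surrogate from a random start and then scoring by argmax.

Without bounded visits, the load still determines the number of heads up to a polynomial and logarithmic factors.

**Proposition 2 (Arbitrary tasks).** *Let $L\ge2$ and $\Lambda=\Lambda_D(t|_L)$. Let $H^*$ be the least $H$ for which some architecture of depth $D$ has $\mathbb P(G_L)\ge\frac12$. Then, with $C_D$ depending only on $D$,*

$$\big(\Lambda/(2D)\big)^{1/D}-1\ \le\ H^*\ \le\ \big((\Lambda+2)\log_2L\big)^{C_D}.$$

The proof is in Appendix A.7.

## 6 Limitations

(1) **Hard attention.** Like Han et al., we evaluate attention by its argmax. Softmax averaging, weights tied across layers, and free-form chain of thought are not covered.

(2) **The form of the logit.** A general fixed bias $b(i,j)$ is excluded, since it could encode the task outright. Our lower bounds extend unchanged to a sum of separately parameterized terms if each term's query feature has constant norm, because the law of the query is then the same at every row. Some such condition is needed. The logit $2w_14^{t(i)+j}-w_216^j$ selects $t(i)$ whenever $w_2>0$ and $5/8<w_1/w_2<5/2$, at the price of exponential dynamic range.

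(3) **The positive direction.** The encoding depends on the task, has unbounded precision, and uses separate query and key features. Only $\mathbf W$ is trained. We do not decide whether a given standard PE attains the optimum.

(4) **Remaining cases.** For $D\ge2$ and unbounded visits, we do not know whether finite load is exactly sufficient. For a fixed finite vocabulary with content-dependent attention, we do not settle the critical exponent $\gamma=1-1/D$.

(5) **Asymptotics.** Proposition 1 gives no failure length. That length depends on how concentrated the trained weights are.

## 7 Conclusion

For hard attention, the gap between existence and selection has a combinatorial description. A token that will be needed later must keep a share of attention while it waits, and depth limits how often that share can be raised. The resulting load separates the tasks for which generalization can be guaranteed from those for which it has probability zero. Fixed offsets and fixed positions lie on the first level of an infinite hierarchy, and copying lies outside all of it.

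## References

- S. Acharya, R. Alonso, M. Franklin and S. Zdonik. Broadcast disks: data management for asymmetric communication environments. SIGMOD, 1995.
- P. Barceló, A. Kozachinskiy, A. W. Lin and V. Podolskii. Logical languages accepted by transformer encoders with hard attention. ICLR, 2024.
- R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.
- J. Gergov. Algorithms for compile-time memory optimization. SODA, 1999.
- O. Goldreich and R. Ostrovsky. Software protection and simulation on oblivious RAMs. *Journal of the ACM*, 1996.
- A. Guo, T. Huang, C. Yang and Z. Li. Copying under repetition: from prefix matching to position hashing. arXiv:2610.26722, 2026.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- J. Han, Y. Chai and J. Wang. A positional realizability theory of length generalization in single-head attention. *TMLR*, 2026. arXiv:2610.41218.
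- Y. Hao, D. Angluin and R. Frank. Formal language recognition by hard attention transformers: perspectives from circuit complexity. *TACL*, 2022.
- X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
- A. Itai and Z. Rosberg. A golden ratio control policy for a multiple-access channel. *IEEE Transactions on Automatic Control*, 1984.
- H. Kierstead. A polynomial time approximation algorithm for dynamic storage allocation. *Discrete Mathematics*, 1991.
- Köver et al. Understanding the parameter space geometry of transformers encoding Boolean functions. 2026.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Exposing attention glitches with flip-flop language modeling. arXiv:2306.00946, 2023.
- H. Pasten et al. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.
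- S. Singh, A. Mishra and S. Raut. Relative positions generalize, absolute positions memorize. arXiv:2607.18759, 2026.
- A. Yang, M. Cadilhac and D. Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. arXiv:2506.16055, 2025.
- Y. J. Zhu and D. Chiang. Exact-solution volume and length generalization in transformers. arXiv:2610.07676, 2026.

## A Full proofs

### A.1 Theorem 1 (Necessity of finite load)

Put $K=(H+1)^D$, and draw $x$ uniformly from $\{0,\dots,V-1\}^L$. Let $A^s_\ell$ be the set of positions that hold $s$ after layer $\ell$, and define $p^s$ from these sets as in Lemma 1. A position holds at most $(H+1)^{\ell-1}$ sources after layer $\ell-1$. Hence

$$\sum_sp^s(\tau)\le\sum_{\ell=1}^DH(H+1)^{\ell-1}<K. \tag{7}$$

Suppose row $i<L$ is correct for $\mathbf W$. Put $s=t(i)$ and fix all tokens except $x_s$. Different values of $x_s$ must give different transcripts $\theta_D(i)$. A transcript that does not contain position $s$ is determined by its list of positions, and there are at most $L^K$ such lists. Therefore

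$$\eta_i:=\mathbb P\big(i\in A^{t(i)}_D\big)\ge(1-L^K/V)\,\mathbb P(\text{row }i\text{ is correct}). \tag{8}$$

For each query row $i<L$, apply Lemma 1 to the sets $A_\ell^{t(i)}\cap[0,i]$. The truncation does not change $p^{t(i)}(\tau)$ for $\tau<i$. We obtain a staircase $S_i$ with

$$p^{t(i)}(\tau)\ge\frac{(1-L^K/V)\,\mathbb P(G_L)}{D}\,r_{S_i}(i-\tau)\qquad(t(i)\le\tau<i).$$

Take the maximum over rows with the same source, sum over sources, and use (7). Letting $V\to\infty$ proves (6). Since $\Lambda_D(t)=\sup_L\Lambda_D(t|_L)$, condition 2 implies condition 1. Condition 3 clearly implies condition 2. ∎

If the logits ignore the tokens, the held positions do not depend on $x$. A correct row then always holds its source, so (6) needs only two token values.

### A.2 The relay construction

We use the following theorem on dynamic storage allocation (Kierstead, 1991; Gergov, 1999).

> There is an absolute constant $c_0$ with this property. Suppose finitely many time intervals have positive rational sizes, and the sizes present at any one time sum to at most $B$. Then each can be assigned a subinterval of $[0,c_0B]$ of length equal to its size, so that overlapping time intervals receive subintervals with disjoint interiors.

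It extends to countable families by compactness.

Attention cannot delete keys, so reusing space requires new keys to cover old ones. The next lemma does this in dimension two.

**Lemma 2 (Overwriting).** *Let $\rho_1,\rho_2,\dots$ be time intervals listed by starting time. Let $J_k\subset(0,1)$ be closed intervals, disjoint whenever their time intervals overlap. There are affine functions $\lambda_k:[0,1]\to[0,1]$ such that, on $J_k$:*

- *$\lambda_k>\frac12$;*
- *$\lambda_k>\lambda_{k'}$ for every $k'\ne k$ such that $\rho_{k'}$ starts no later than $\rho_k$ ends.*

*Proof.* Begin with two auxiliary functions, $1-q$ and $q$, whose intervals are $\{0\}$ and $\{1\}$. At step $k$, call a function *active* if it is auxiliary, or if it was defined earlier and its time interval contains the start of $\rho_k$. We maintain that each active function, on its own interval, strictly exceeds all other functions defined so far. Let $h$ be the maximum of all functions defined so far.

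The active intervals avoid $J_k$. Let $u$ and $v$ be their nearest points to the left and right of $J_k$. By continuity, choose $u'\in(u,\min J_k)$ and $v'\in(\max J_k,v)$ at which the two neighboring active functions are still strict maximizers. These functions are distinct, so the convex function $h$ is not affine on $[u',v']$.

Let $\lambda_k$ agree with $h$ at $u'$ and $v'$. By convexity, $\lambda_k>h$ on $(u',v')$ and $\lambda_k<h$ outside $[u',v']$. This preserves the invariant and gives $\lambda_k>h\ge\frac12$ on $J_k$. A later function whose time interval starts by the end of $\rho_k$ is defined while $\lambda_k$ is active, so it lies below $\lambda_k$ on $J_k$.

Finally, $h$ equals $1-q$ near $0$ and $q$ near $1$. So $\lambda_k$ has slope in $[-1,1]$ and is below $1$ at both endpoints. Since $\lambda_k(u')\ge\max(u',1-u')$, it is also nonnegative there. ∎

Fix $\kappa>1$. Call a $2\times2$ matrix *admissible* if its condition number is at most $\kappa$, and a scalar admissible if it is positive.

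**Lemma 3 (Relay).** *Suppose $t$ has a schedule of load at most $B$ in which rows with the same source have the same staircase. Then some architecture of depth $D$ is correct on every query row whenever all its matrices are admissible. The matrices are $2\times2$ below layer $D$ and scalars in layer $D$. The number of heads in each layer depends only on $B$, $D$ and $\kappa$.*

*Proof.*

*Reservations.* Let $T_*$ be the least power of two that is at least $320\kappa$. Round all staircase elements down to powers of two, and delete those strictly between $1$ and $T_*$. This multiplies rents by at most $T_*$. Write the staircase of source $s$ as $1=T_D<T_{D-1}<\cdots$, and set the remaining $T_\ell$, including $T_0$, to $\infty$.

For each $\ell$ with $T_\ell<\infty$, form the set of times

$$\bigcup_{i:\,t(i)=s}\big([s,i]\cap(i-T_{\ell-1},i]\big).$$

Call each of its maximal intervals a *reservation* of $s$ in layer $\ell$, of size $1/T_\ell$. At a lag $1\le u<T_{\ell-1}$ the rent is at least $1/T_\ell$, and at any time only one source has a request at lag $0$. So the sizes present in one layer at one time sum to at most $B'=T_*B+1$. Only finitely many reservations start at each time.

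*Keys below layer $D$.* Here all sizes are at most $1/T_*$. Pack the reservations of one layer into $[0,c_0B']$. Each packed interval lies in a segment $[k/T_*,(k+2)/T_*]$ with $k$ an integer and $0\le k<c_0B'T_*$. Choose one such $k$ as its *group*.

Rescale that segment to $[0,1]$, and let $J$ be the closed middle half of the rescaled interval. Then $|J|=T_*/(4T_\ell)\ge80\kappa/T_\ell$, and Lemma 2 applies within each group. Give a reservation with function $\lambda$ the key $(\lambda(0),\lambda(1))$. Its inner product with $(1-q,q)$ is $\lambda(q)$.

*Keys in layer $D$.* Here all sizes are $1$. Greedy coloring in order of starting time splits the reservations into $\lfloor B'\rfloor$ groups, each consisting of disjoint time intervals. Give the $k$-th reservation of a group the scalar key $k/(k+1)$, for $k\ge1$.

*Heads.* Use transcripts as states, with $O_j=I$ and $b_j=0$. Layer $\ell$ has one head for each pair consisting of a group and an entry index of $\theta_{\ell-1}$. In that head, position $j$ examines the position $s$ in the given entry. If $j$ lies in a reservation of $s$ belonging to the given layer and group, it offers that reservation's key. Otherwise it offers $0$.

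Below layer $D$, let $\psi_j=(\cos2\pi\omega j,\sin2\pi\omega j)$, where $\omega$ is the golden ratio. In layer $D$, let $\psi_j=1$. Row $i$ outputs the token paired with $t(i)$ in its final transcript, or $0$ if there is none.

*Every interval is hit in time.* Any $N$ consecutive multiples of $\omega$ meet every closed arc of length $6/N$ in $\mathbb R/\mathbb Z$. Indeed, take a Fibonacci number $F\in(N/2,N]$. There is an $F'$ coprime to $F$ with $|\omega-F'/F|<F^{-2}$. So $F$ consecutive multiples come within $1/F$ of every point of a translated grid of spacing $1/F$, and they meet every closed arc of length $3/F$.

The directions $(1-q,q)$ with $q\in J$ form an arc of angle at least $|J|$. For admissible $W$, the circle map $\psi\mapsto W\psi/\|W\psi\|$ is a bijection, and its derivative has absolute value $|\det W|/\|W\psi\|^2\le\kappa$. The preimage of the arc therefore occupies a fraction at least $80/(2\pi T_\ell)>12/T_\ell$ of the circle. Hence any $T_\ell/2$ consecutive rows include one whose query is a positive multiple of $(1-q,q)$ for some $q\in J$.

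*Correctness.* Fix a row $i$ with source $s$. We claim that for every $\ell$ with $T_\ell\le i-s$, some position $j\ge s$ with $T_\ell\le i-j<T_{\ell-1}$ holds $s$ after layer $\ell-1$. For the smallest such $\ell$, take $j=s$.

Suppose the claim holds for some $\ell<D$. The interval $[j,i]$ lies in one reservation $\rho$ of $s$ in layer $\ell$, and $j$ offers the key of $\rho$ in some head. Among the rows $j'$ with $T_\ell/2\le i-j'<T_\ell$, one has its query in that head directed into the interval $J$ of $\rho$.

Every nonzero key visible to $j'$ belongs to a reservation of the same group that has already started. By Lemma 2, row $j'$ selects a position offering the key of $\rho$, and that position holds $s$. Since $T_{\ell+1}\le T_\ell/2$, row $j'$ proves the claim for $\ell+1$.

Finally, the claim for $\ell=D$ shows that some position before $i$ offers the key of the layer-$D$ reservation of $s$ containing $i$. This is the largest key offered so far in that head. The head's scalar is positive, so row $i$ selects a position holding $s$. ∎

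### A.3 Theorem 1 (Finite load makes every fit generalize)

*Reduction to Lemma 3.* For $D=1$ all staircases are equal, so the lemma applies directly. Otherwise, split the task into $R$ parts in each of which every set $t^{-1}(s)$ is an interval. Within a part, give each row the staircase of the first row with its source. Rents are nonincreasing, and at any time at most one source is partway through its interval. So the load rises by at most $1$.

Apply Lemma 3 to each part and run the architectures in parallel. The resulting set $G_\infty$ contains a neighborhood of the point at which all matrices are identities. If $Q$ is finite, condition 3 follows with any $L_0>\max Q$.

*Checking admissibility at a finite length.* Suppose $Q$ is infinite, and choose query rows $16\le i_1<i_2<i_3<i_4$. Give each source $s\le i_3$ a private scalar head in layer $D$, with key $1$ at $s$ and $0$ elsewhere. Serve the other sources by the relay.

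The relay now uses neither the keys nor the queries of positions up to $i_3$. Its proof also tolerates extra keys of norm at most $\frac14$, since every winning score, normalized as there, is at least $\frac12$. We use this freedom to add three tests.

- In each $2\times2$ head, position $j<16$ offers $\frac14(\cos\frac{\pi j}8,\sin\frac{\pi j}8)$. Rows $i_1,i_2,i_3$ use query features at angles $0,\frac\pi4,\frac\pi2$, and must select positions $0,2,4$ respectively.
- In each scalar relay head, position $0$ offers $\frac14$, and row $i_1$ must select it.
- In each private head, row $i_4$ must select that head's source.

A row that fails a test outputs the constant token $0$, and so is not correct. All tests pass near the identity matrices. A scalar passes only if it is positive.

A $2\times2$ matrix that passes is nonzero. It maps the three test vectors into the closed cones of half-angle $\pi/16$ around their own directions. These three conditions define a closed cone of matrices.

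That cone contains no matrix of rank one. Such a matrix would send at least two test vectors to nonzero points on one line through the origin, and no such line meets two of the three cones away from the origin. By compactness, the condition number on the nonzero part of the cone is bounded by an absolute constant. Take $\kappa>1$ to be such a bound.

With $L_0=i_4+1$, every $\mathbf W\in G_{L_0}$ passes all the tests, is therefore admissible, and is correct on every row. Hence $G_{L_0}=G_\infty$, and this set has nonempty interior. ∎

*Remark (a standard transformer suffices for condition 2).* In each part above, a source has at most one reservation per layer. Let the input vector at $s$ contain $\psi_s$, the target $t(s)$ if defined, and a *record*. The record consists of:

- the number $s$;
- an injective unit-norm embedding $e(x_s)$ with nonnegative entries;
- for each layer and group, the starting time $c$ and key $k$ of the reservation of $s$, with $k=0$ if there is none.

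Use records in place of transcript entries. Each head copies the record that supplied the selected key into a fresh block of the residual stream.

The proof of Lemma 3 is unaffected if keys are still offered after their reservations end. Key coordinates lie in $[0,1]$, so position $j$ can offer, coordinatewise,

$$k\,\mathbf 1[j\ge c]=\mathrm{ReLU}(k+j-c)-\mathrm{ReLU}(j-c).$$

Row $i$ outputs the sum over its records of $\mathrm{ReLU}(e(x_s)-|s-t(i)|)$, which is a positive multiple of $e(x_{t(i)})$. This is a hardmax transformer of constant width with ReLU feed-forward blocks.

### A.4 Theorem 2 (Depth hierarchy)

The task is monotone, so by Theorem 1 it is enough to decide when its load is finite. Put $a=1/\gamma>1$. Source $s\ge2$ is first requested at row $d_s=\lceil s^a\rceil<(s+1)^a$. The condition $\gamma<1-1/D$ is equivalent to $(a-1)(D-1)>1$.

*Finite load below the threshold.* Choose $\beta\le a-1$ with $1<(D-1)\beta<a$. Give every row with source $s$ the staircase $\{\lceil s^{k\beta}\rceil:0\le k<D\}$. Fix a time $\tau$ and put $\sigma=(\tau+1)^\gamma$.

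Source $1$ and the source currently being requested pay at most $2$ together. Every other paying source has $d_s>\tau$ and pays the rent at lag $d_s-\tau$. Those on step $k=D-1$ pay at most $\sum_ss^{-(D-1)\beta}<\infty$ in total.

A source on step $k\le D-2$ satisfies $0<d_s-\tau<s^{(k+1)\beta}$. Since $(k+1)\beta<a$, this forces $s=\Theta(\sigma)$. In that range the rows $d_s$ are spaced $\Omega(\sigma^{a-1})$ apart. The number of such sources is therefore

$$O\big(1+\sigma^{(k+1)\beta-(a-1)}\big)=O(\sigma^{k\beta}).$$

Each pays $O(\sigma^{-k\beta})$, so the total is bounded uniformly in $\tau$.

*Infinite load at and above the threshold.* Suppose $(a-1)(D-1)\le1$ and some schedule has load $B<\infty$. Let $N$ be a large power of two and put $\delta=\lfloor N^a/2\rfloor$. For $s\in[N,2N)$, row $d_s$ lies below $(2N)^a$ and has offset at least $\delta$. Summing the load over time gives

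$$\sum_{s=N}^{2N-1}\ \sum_{u=1}^{\delta}r_{S_{d_s}}(u)\le B(2N)^a.$$

For at least $N/2$ of these sources, the inner sum is $O(N^{a-1})$. For such a source, every ratio in (3) is at most some $M=O(N^{a-1})$ with $M\ge1$. Then $M^{D-1}\le CN$, for a constant $C$ independent of $N$.

If fewer than $D$ elements of its staircase were at most $\delta$, we would have $\delta+1\le M^{D-1}\le CN$. This is false for large $N$. So all $D$ elements are at most $\delta$, and the largest is at most $M^{D-1}\le CN$. The source therefore pays at least $1/(CN)$ throughout $[s,d_s)$.

It follows that the block $[N,2N)$ pays at least $1/(2C)$ at every time $\tau\in[2N,N^a)$. As $\tau\to\infty$, the number of powers of two with $\tau^\gamma<N\le\tau/2$ tends to infinity. This contradicts $B<\infty$. ∎

### A.5 Theorem 3 (Sharp rate for copying)

For the upper bound, apply (5) to the rows below $L$ with offset at least $\delta$. Their sources are distinct, so (7) allows $B=(H+1)^D$. Now use (8) and let $V\to\infty$.

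For the converse, let $L=2n$ and $M=\lceil n^{1/D}\rceil$. Keep every $M$-th query row, starting with the first, and give each the staircase $\{1,M,\dots,M^{D-1}\}$.

For $k\le D-2$, at any time at most $M^k$ kept rows have lag in $[M^k,M^{k+1})$, and each pays $M^{-k}$. There are $\lceil n/M\rceil\le M^{D-1}$ kept rows in all, so the last step also costs at most $1$. The load is thus at most $D$.

Lemma 3 with $\kappa=2$ gives an arrangement of heads and an admissible set that do not depend on $L$. On that set, $\alpha_L\ge1/M\ge\frac12L^{-1/D}$. ∎

### A.6 Theorem 4 (Content does not help)

Let $\zeta$ be the string of all random bits that generate the input, and let $\zeta^k$ be $\zeta$ with bit $k$ flipped. We use the theorem of Boppana (1997): if a Boolean function $f$ has an unbounded fan-in AND/OR/NOT circuit of depth $d$ and size $m\ge2$, then

$$\sum_k\Pr_\zeta[f(\zeta)\ne f(\zeta^k)]=O_d\big((\log m)^{d-1}\big).$$

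*Applying Lemma 1.* Let $s_k$ be the first position of the bit $z_k$. Let $i_k$ be the row that predicts its copy, or that predicts $w_k$ for addition. Flipping $z_k$ flips the right answer at $i_k$. Among positions up to $i_k$, it changes only the token at $s_k$.

Let $A^k_\ell$ be the set of $j\le i_k$ for which $\theta_\ell(j)$ differs between $\zeta$ and $\zeta^k$. These sets increase with $\ell$, lie in $[s_k,i_k]$, and satisfy $A_0^k=\{s_k\}$.

Suppose $j\notin A^k_{\ell-1}$, and that in some head its selections on both inputs avoid $A^k_{\ell-1}$. Then its query is the same on both inputs, and so are the logits of the two selected positions. The selections therefore coincide and have equal transcripts. If this holds in every head, then $j\notin A^k_\ell$. So Lemma 1 applies to the pair of inputs.

If $i_k\notin A^k_D$, the output at $i_k$ is right on at most one of the two inputs. Hence

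$$\mathbb E\Big(\Pr_\zeta[\text{the output at }i_k\text{ is right}]-\tfrac12\Big)_+\le\eta_k/2. \tag{9}$$

*Bounding the total share.* Let $L$ be the input length. Fix $\mathbf W$, a head in layer $\ell$, a time $\tau$ and a vector $g$. Let $j$ be the latest maximizer of $\langle g,\chi_{j}\rangle+b_{j}$ over $j\le\tau$, and put $f(\zeta)=\theta_{\ell-1}(j)$. We claim that each of the $O(\log L)$ bits of $f$ has a circuit of constant depth and size $L^{O(1)}$, with constants depending only on $D$ and $H$.

The input tokens have such circuits, using carry-lookahead for addition. At each layer there are $L^{O(1)}$ candidate transcripts, and each begins with the position it belongs to. A candidate $\theta^0\theta^1\cdots\theta^H$ that respects the causal mask occurs exactly when two things hold:

- all its parts occur at the previous layer;
- for each head $h$, no visible candidate occurs there that beats $\theta^h$ for the query determined by $\theta^0$.

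Since $\mathbf W$ is fixed, the relation "beats" is a fixed table. So occurrence is one AND of earlier indicators and their negations. In the same way, each bit of $f$ is an OR of such ANDs. This proves the claim.

If the maximizer on $\zeta$ lies in $A^k_{\ell-1}$, then $f(\zeta)\ne f(\zeta^k)$, because a transcript names its own position. By Boppana's theorem, the probabilities of these events sum over $k$ to at most $C(\log L)^C$.

Now average over $g$ and $\mathbf W$, and sum over heads. By symmetry the second input contributes as much as the first. After enlarging $C$,

$$\sum_kp^k(\tau)\le B:=C(\log L)^C.$$

*The three tasks.* For copy and addition, all offsets are at least $n$ and $L=O(n)$. So (5) gives $\sum_k\eta_k=O(Bn^{1-1/D})$.

For reverse, the answer bits with ranks in $[N,2N)$ have offsets at least $N$. They and their sources lie in an interval of length $O(N)$, so by (5) they contribute $O(BN^{1-1/D})$. Sum this over the powers of two $N\le n$. In each of the three cases, (9) completes the proof.

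*The task $t_\gamma$.* Put $a=1/\gamma$. For each source $s\in[N,2N)$, choose the row requesting it that has the largest $\eta$, and call that value $\eta_s$. These rows lie below $(2N)^a$ and have offsets $\Omega(N^a)$. The same argument gives

$$\sum_{s=N}^{2N-1}\eta_s\le N^{a(1-1/D)}(\log N)^{O(1)},$$

which is $o(N)$ when $\gamma>1-1/D$. Each of these sources is requested by $\Theta(N^{a-1})$ rows, so the mean of $\eta$ over the block's rows tends to zero. The blocks that meet $[0,L)$ contain $O(L)$ rows in total, and (9) gives the result. ∎

### A.7 Proposition 2 (Arbitrary tasks)

The lower bound is (6). For the upper bound, take an optimal schedule for $t|_L$ with all elements at most $L$, and round them down to powers of two. This at most doubles the load and leaves at most $(1+\log_2L)^D$ distinct staircases.

Split the rows by staircase and apply Lemma 3 to each part with $\kappa=2$. The total number of groups in any layer is at most $\Gamma=O((\Lambda+1)(1+\log_2L)^D)$.

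Now use $r$ heads with independent matrices for each pair of a group and an entry index, in place of one. The proof of Lemma 3 needs only one admissible head for each pair, since the other heads merely append entries to transcripts. There are at most $D\Gamma(1+r\Gamma)^D$ pairs over all layers.

A Gaussian head is admissible with probability at least an absolute constant $c>0$. The failure probability is therefore at most $D\Gamma(1+r\Gamma)^D(1-c)^r$, which is below $\frac12$ for some $r=O_D(\log2\Gamma)$. Each layer then has at most $(1+r\Gamma)^D$ heads, which gives the stated bound. ∎
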